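# How Incompatible Are Quality-Aware EJR Axioms? The Optimal Asymptotic Stretch Is a Total Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer, Dong, Kreisel and Utke give the candidates of an approval election quality scores and show that the resulting forms of extended justified representation (EJR) conflict. EJR and value-EJR cannot always be met together, and threshold-EJR cannot always be met at all. We determine how much larger cohesive groups must be made to remove such conflicts. These axioms convert quality into utility through nondecreasing *scales*. For every family of scales, we prove that the optimal stretch of the quota equals the family's *total sensitivity*, a parameter from coreset theory. The stretch is an infimum, must work for all committee sizes, and allows a constant number of extra quotas. Without extra quotas, the characterization holds up to an absolute constant factor.

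For qualities in $[\eta,1]$, the optimal stretch is $2/(1+\sqrt\eta)$ for EJR together with value-EJR, and $1+\frac14\ln(1/\eta)$ for all concave scales. For threshold-EJR on $r$ quality levels it is $r$. In these three cases, a deterministic polynomial-time rule comes arbitrarily close to the lower bound. Finally, the reciprocal entitlements of Boehmer et al. are the most generous quality-based entitlements under which EJR and value-EJR have joint stretch $1$.

## 1 Introduction

Proportionality axioms compare what a group of voters receives from a committee with what it could obtain from its own share of the seats. If candidates differ in quality, this comparison needs an exchange rate between strong and weak candidates. Approval ballots do not supply one, and neither do the quality scores. Several choices are plausible.

**Count.** Every approved member is worth the same. This gives EJR (Aziz et al., 2017).

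**Value.** A member is worth their quality. This gives value-EJR (Boehmer et al., 2026).

**Thresholds.** A member counts only if their quality reaches a cutoff. Imposing all cutoffs gives threshold-EJR (Boehmer et al., 2026).

**Diminishing returns.** Utility is an unknown concave function of quality, with count and value as the two extremes.

One would like a committee that is proportional under every plausible choice. Boehmer et al. achieve this for the weaker axiom of proportional justified representation (PJR). At the EJR level they give small counterexamples, and these persist for their *reciprocal* axioms, under which claiming a candidate of quality $h$ takes $1/h$ quotas of $n/k$ voters. The counterexamples leave open whether the conflicts come from rounding or cost a constant factor or more. We answer this for all families of nondecreasing utility scales.

### 1.1 Our Contributions

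In Section 3, we relax the axioms by requiring $\alpha(\ell+b)$ quotas for a claim that originally required $\ell$. The *asymptotic stretch* of a family of scales is the infimum of the $\alpha$ for which some constant $b$ makes all its axioms jointly satisfiable in every instance. Our main result, Theorem 3.4, identifies this number with the total sensitivity of the family.

In Section 4, we prove the two matching bounds. The lower bound turns the optimality conditions of the total sensitivity into an election and a certificate that no committee serves it. The upper bound is a rule that, within each entitled group, satisfies one voter under all scales at once.

In Section 5, we obtain the values in Table 1. Boehmer et al. find the same implications and incompatibilities for their standard and reciprocal axioms, but the table separates the two. The conflict between EJR and value-EJR costs a factor of up to $2$, whereas its reciprocal version disappears asymptotically. This property characterizes reciprocal entitlements (Theorem 5.2).

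| Scales | Qualities | Standard entitlements | Reciprocal entitlements |
|---|---|---|---|
| count and value | $[\eta,1]$ | $2/(1+\sqrt\eta)$ | $1$ |
| $h^p$ for $0\le p\le1$ | $[\eta,1]$ | $\Theta\big(1+\sqrt{\ln(1/\eta)}\big)$ | $1$ |
| all concave scales | $[\eta,1]$ | $1+\frac14\ln(1/\eta)$ | $1$ |
| all scales with values in $[\eta,1]$ | $[\eta,1]$ | $\ln(1/\eta)/(1-\eta)$ | $\ln(1/\eta)/(1-\eta)$ |
| all thresholds | finite $Q\ni1$ | $\lvert Q\rvert$ | $\sum_{q\in Q}q$ |

*Table 1: The asymptotic stretch, for $0<\eta<1$.*

The lower bounds use large committees, and they also hold for $b=0$. The matching upper bounds need the additive term in general (Proposition 4.5).

### 1.2 Related Work

Apart from Boehmer et al. (2026), the closest question is that of Brill et al. (2023) in participatory budgeting. They show that EJR up to one project cannot be guaranteed for cost and cardinality satisfaction together, while a form of PJR can be guaranteed for a whole class of satisfaction functions. Work on EJR with additive utilities (Peters et al., 2021; Baharav et al., 2026; Skowron, 2026) concerns one known utility profile.

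Two upper bounds follow from earlier methods. Running the greedy cohesive rule of Peters et al. once per scale gives a stretch equal to the number of scales. Feeding candidates in order of decreasing quality to the online rule of Do et al. (2022) gives stretch $1+\frac12+\dots+\frac1k$ for threshold-EJR. Our bounds do not depend on $k$ and reflect how similar the scales are.

Ebadian et al. (2024) divide a budget fairly under all utilities consistent with the voters' rankings of $m$ alternatives, and show that $\Theta(\log m)$ is the best factor. Our balancing step adapts the minimax approach of that paper and of Cheng et al. (2020), implemented by multiplicative weights (Arora et al., 2012). Repeating a rounding step on the voters it failed is an idea of Jiang et al. (2020). We derandomize by pessimistic estimators (Raghavan, 1988).

Total sensitivity is due to Langberg and Schulman (2010). For a fixed measure, it is the normalizing sum of Shtarkov (1987) from universal coding. We know of no earlier use of it to characterize a proportionality guarantee.

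## 2 Model

We use the model of Boehmer et al. (2026). An instance has a set $V$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$, a committee size $k\le m$, and qualities $h_c\in Q$. The set $Q\subseteq(0,1]$ of admissible qualities is fixed and contains $1$. A committee is a set of $k$ candidates. We write $V[c]$ for the voters approving $c$, and $C_{\cap S}=\bigcap_{i\in S}A_i$.

**Scales.** A *scale* is a nondecreasing function $\phi:Q\to[0,\infty)$ with $\phi(1)>0$. We write $\phi(c)=\phi(h_c)$ and $\phi(T)=\sum_{c\in T}\phi(c)$. The count scale is $\mathbf 1$ and the value scale is $\mathrm{id}$. A scale is *concave* if it is the restriction of a nondecreasing concave function $[0,1]\to[0,\infty)$. Throughout, $\Phi$ is a nonempty, possibly infinite family of scales.

**Entitlements.** An *entitlement function* is a nonincreasing $g:Q\to[1,\infty)$ with $g(1)=1$. It gives the number of quotas needed to claim a candidate, and we extend it to candidates and sets in the same way. *Standard* entitlements are $g\equiv1$, and *reciprocal* entitlements are $g(q)=1/q$.

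## 3 Defining Proportionality for Many Scales

### 3.1 Stretching the Quota

**Definition 3.1.** Let $\alpha>0$ and $b\ge0$. A committee $W$ satisfies *$(\alpha,b)$-EJR for $(\Phi,g)$* if the following holds for every $\phi\in\Phi$. Whenever $S\subseteq V$ and $\emptyset\ne T\subseteq C_{\cap S}$ satisfy
$$|S|\ge\alpha\,\big(g(T)+b\big)\,\frac nk,$$
some $i\in S$ has $\phi(A_i\cap W)\ge\phi(T)$.

The *asymptotic stretch* $\alpha_\infty(\Phi,g)$ is the infimum of all $\alpha$ for which there is a $b$ such that every instance has an $(\alpha,b)$-EJR committee. The *strict stretch* $\alpha_0(\Phi,g)$ is the same infimum with $b=0$.

Take $(\alpha,b)=(1,0)$ and $g\equiv1$. The families $\{\mathbf 1\}$, $\{\mathrm{id}\}$ and $\{q\mapsto[q\ge\tau]:\tau\in Q\}$ then give EJR, value-EJR and threshold-EJR. With $g(q)=1/q$ they give the reciprocal versions.

**Example 3.2.** Let $\Phi=\{\mathbf 1,\mathrm{id}\}$ and $g\equiv1$. Let $\ell$ and $\alpha\ell$ be positive integers, and let $n=k$ be much larger. Create candidates as follows.

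| For every voter set of size | add this many candidates approved by exactly that set | of quality |
|---|---|---|
| $\alpha\ell$ | $\ell$ | $1$ |
| $2\alpha\ell$ | $2\ell$ | $1/4$ |

Suppose that a voter approves $x$ committee members of the first kind and $y$ of the second. Under $(\alpha,0)$-EJR, all but $3\alpha\ell$ voters have $x+y/4\ge\ell$ and $x+y\ge2\ell$. Divide each seat equally among the supporters of its holder. Such a voter then accounts for
$$\frac{x+y/2}{\alpha\ell}=\frac{\frac23(x+y/4)+\frac13(x+y)}{\alpha\ell}\ge\frac4{3\alpha}$$
seats. There is only one seat per voter, so letting $n\to\infty$ forces $\alpha\ge4/3$, however large $\ell$ is.

### 3.2 Total Sensitivity

A *bundle* is a finitely supported $y:Q\to[0,\infty)$, and $\phi(y)=\sum_qy_q\phi(q)$. We read a nonnegative vector indexed by candidates as a bundle by merging candidates of equal quality.

**Definition 3.3.** With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put
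$$\sigma(q;y)=\sup_{\phi\in\Phi}\frac{\phi(q)}{g(q)\,\phi(y)},\qquad \mathfrak S(\Phi,g)=\sup_y\sum_{q:\,y_q>0}y_q\,\sigma(q;y).$$
We call $\mathfrak S=\mathfrak S(\Phi,g)$ the *total sensitivity*.

For $g\equiv1$, this is the notion of Langberg and Schulman. Each part of a bundle is credited with the largest share of the bundle's utility that any scale gives it, and these shares are added. The bundle concentrated on quality $1$ shows that $\mathfrak S\ge1$.

**Theorem 3.4.** *For every family $\Phi$ of scales and every entitlement function $g$,*
$$\alpha_\infty(\Phi,g)=\mathfrak S(\Phi,g)\qquad\text{and}\qquad\mathfrak S(\Phi,g)\le\alpha_0(\Phi,g)\le3\cdot10^5\,\mathfrak S(\Phi,g).$$
*This includes the case $\mathfrak S=\infty$.*

## 4 Lower Bounds and Designing Rules

### 4.1 The Lower Bound

We prove a stronger statement, which also allows groups to be offered only a fraction $\gamma$ of their claim.

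**Theorem 4.1.** *Let $0<\gamma\le1$, $0<\alpha<\gamma\,\mathfrak S(\Phi,g)$ and $b\ge0$. There is an instance in which, for every committee $W$, there are $\phi\in\Phi$, $S\subseteq V$ and $\emptyset\neq T\subseteq C_{\cap S}$ with*
$$|T|\ge b,\qquad|S|\ge\alpha(g(T)+b)\frac nk,\qquad\phi(A_i\cap W)<\gamma\,\phi(T)\ \text{ for all }i\in S.$$

*Proof.* We first find multipliers that play the role of $\frac23$ and $\frac13$ in Example 3.2.

**Multipliers.** Choose a bundle $y$ with support $q_1,\dots,q_r$ and scales $\phi_1,\dots,\phi_r\in\Phi$ such that, writing $y_j=y_{q_j}$ and $g_j=g(q_j)$,
$$\sum_j\frac{y_j\,\phi_j(q_j)}{g_j\,\phi_j(y)}>\frac\alpha\gamma.$$
We may assume that every $\phi_j(q_j)$ is positive. Indeed, deleting an index with $\phi_j(q_j)=0$ removes a zero term and does not increase any denominator. Put $a_{jt}=\phi_j(q_t)/\phi_j(q_j)$.

Let $M$ be the matrix with $M_{jj}=1$ and $M_{jt}=a_{jt}+\zeta$ for $j\ne t$, and define
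$$H(z)=\sum_j\frac{z_j}{g_j\,(Mz)_j}\qquad(z\ge0,\ z\ne0).$$
Fix $\zeta>0$ so small that $H(y)>\alpha/\gamma$. All entries of $M$ are positive, so $H$ is smooth. It is also invariant under scaling, so it has a global maximizer $z$ in the simplex.

Let $I$ be the support of $z$, and put $d_j=(Mz)_j>0$ and $\lambda_j=z_j/(g_jd_j^2)$. For $t\in I$, the partial derivative
$$\partial_tH(z)=\frac1{g_td_t}-\sum_{j\in I}\lambda_jM_{jt}$$
vanishes. Since $a_{jt}\le M_{jt}$, we obtain
$$\sum_{j\in I}\lambda_ja_{jt}\le\frac1{g_td_t}\quad(t\in I),\qquad\sum_{j\in I}\lambda_jd_j=H(z)>\frac\alpha\gamma.\tag{1}$$

**Construction.** For a large integer $L$ and $j\in I$, set
$$n=k=L^2,\qquad\ell_j=\lceil Ld_j\rceil,\qquad s_j=\lceil\alpha(g_j\ell_j+b)\rceil.$$
For each $j\in I$ and each set $S$ of $s_j$ voters, add a set $T_{j,S}$ of $\ell_j$ candidates of quality $q_j$, approved by exactly $S$. For large $L$ we have $\ell_j\ge b$ and $1\le s_j<n$, and hence $m\ge k$. Each pair $(S,T_{j,S})$ meets both size conditions of the theorem.

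**Counting.** Suppose that for some committee $W$, no triple $(\phi_j,S,T_{j,S})$ has the stated property. Then, for each $j$, fewer than $s_j$ voters have $\phi_j(A_i\cap W)<\gamma\ell_j\phi_j(q_j)$.

Let $w_t$ be the number of members of $W$ of quality $q_t$. Each has exactly $s_t$ supporters. Summing $\phi_j(A_i\cap W)/\phi_j(q_j)$ over all voters therefore gives
$$\sum_{t\in I}a_{jt}s_tw_t\ge(n-s_j)\,\gamma\ell_j.$$
Multiply by $\lambda_j/(nL)$ and sum over $j$. By (1) and $\sum_tw_t=n$,
$$\gamma\sum_{j\in I}\lambda_jd_j\Big(1-\frac{s_j}n\Big)\le\sum_{t\in I}\frac{w_t}n\cdot\frac{s_t}{Lg_td_t}\le\max_{t\in I}\frac{s_t}{Lg_td_t}.$$
As $L\to\infty$, the left side tends to $\gamma H(z)>\alpha$ and the right side tends to $\alpha$. Neither depends on $W$, so for large $L$ no such committee exists. ∎

### 4.2 A Matching Rule

Fix $0<\varepsilon<1/7$, and put $B=\varepsilon^{-4}$ and $b=\varepsilon^{-5}$. Order the candidates by nonincreasing quality, with ties fixed once. The words *first* and *prefix* refer to this order. The *mass* of a nonnegative vector is the sum of its entries.

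The rule uses sensitivities as personal prices. Given $\mu\in\mathbb R_{\ge0}^C$ and a voter $i$, restrict $\mu$ to $A_i$ and remove its first $B$ units of mass, or everything if there is less. Call the remainder $y^i$, and define
$$N_{ic}(\mu)=\frac1{\sigma(h_c;y^i)}\in[0,\infty],\qquad p_{ic}(\mu)=\frac1{b+N_{ic}(\mu)}.$$
Under every scale, $y^i$ is worth at least as much as $N_{ic}$ quotas spent on copies of $c$. Removing the first $B$ units prevents the voter from relying on a few strong candidates that rounding might lose.

**Definition 4.2.** The *sensitivity rule* works in rounds. A round receives a nonempty voter set $U$ and an allowance of $\omega$ seats per voter, with $\omega|U|\le k$. Let $R=(1-\varepsilon)\omega|U|$.

1. **Filling.** Start at time $0$ with $x=0\in[0,1]^C$, and proceed in phases. At the start of a phase, let $D=\{c:x_c<1\}$. Lemma A.2 gives a list of vectors of mass $R$ on $D$ for which every candidate of $D$ has a low average total price. Let $\bar\mu$ be their mean. Increase $x$ at rate $\bar\mu$ until another coordinate reaches $1$ or the time reaches $1$. Stop at time $1$.
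2. **Rounding.** Lemma A.3 turns $x$ into a set $X\subseteq C$ and a set $U'\subseteq U$ of voters for whom the rounding has failed.

The first round has $(U,\omega)=(V,k/n)$. If $U'\ne\emptyset$, another round is run on $(U',\omega/\varepsilon)$, again with all candidates. The rule returns the union of the sets $X$, completed arbitrarily to size $k$.

**Theorem 4.3.** *Let $\mathfrak S<\infty$ and $0<\varepsilon<1/7$. The sensitivity rule returns a committee $W$ such that, whenever $T\subseteq C_{\cap S}$ and*
$$|S|\ge\frac{\mathfrak S}{1-7\varepsilon}\,\big(g(T)+\varepsilon^{-5}\big)\,\frac nk,$$
*some voter $i\in S$ has $\phi(A_i\cap W)\ge\phi(T)$ for all $\phi\in\Phi$ simultaneously.*

*If $1/\varepsilon$ is an integer, the qualities are rational, and $\sigma$ can be evaluated in polynomial time on rational inputs with values in $\mathbb Q\cup\{\infty\}$, then the rule runs in time polynomial in the input size and $1/\varepsilon$.*

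The proof is in Appendix A.

*Proof of Theorem 3.4.* Theorem 4.1 with $\gamma=1$ gives $\alpha_0\ge\alpha_\infty\ge\mathfrak S$. Theorem 4.3 with $\varepsilon\to0$ gives $\alpha_\infty\le\mathfrak S$. Finally, $g(T)\ge1$ for nonempty $T$, so $\varepsilon=1/8$ gives $\alpha_0\le8(1+8^5)\mathfrak S$. ∎

### 4.3 Other Ways to Relax the Axioms

One may prefer to keep the quota and give up some utility. The same parameter governs this choice.

**Corollary 4.4.** *Let $g\equiv1$ and $0<\gamma\le1$. Call $\gamma$ achievable if there is an $\ell_0$ such that every instance has a committee $W$ with the following property. For all $\phi\in\Phi$ and $T\subseteq C_{\cap S}$ with $|T|\ge\ell_0$ and $|S|\ge|T|n/k$, some $i\in S$ has $\phi(A_i\cap W)\ge\gamma\phi(T)$. Then $\gamma$ is achievable if $\gamma<1/\mathfrak S$, and is not achievable if $\gamma>1/\mathfrak S$.*

*Proof.* The negative part is Theorem 4.1 with $\alpha=1$ and $b=\ell_0$. For the positive part, choose $\varepsilon$ with $(1-7\varepsilon)/\mathfrak S>\gamma$. If $|T|$ is large, then
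$$\ell'=\lfloor(1-7\varepsilon)|T|/\mathfrak S-\varepsilon^{-5}\rfloor$$
lies in $[\gamma|T|,|T|]$. The first $\ell'$ candidates of $T$ are worth at least $\gamma\phi(T)$, and Theorem 4.3 applies to them. ∎

On the other hand, the additive term cannot be dropped from the exact characterization.

**Proposition 4.5.** *For $\Phi=\{\mathbf 1,\mathrm{id}\}$, $g\equiv1$ and $Q=[4/9,1]$, we have $\alpha_\infty=6/5$ but $\alpha_0\ge3/2$.*

*Proof.* The first value follows from Theorem 5.1 below. For the second, take any positive rational $\alpha=s/w<3/2$ with $s,w\in\mathbb N$, and let $n=wk$. Give each set of $s$ voters its own candidate of quality $1$, and each set of $2s$ voters its own two candidates of quality $4/9$.

Under $(\alpha,0)$-EJR, all but $3s$ voters approve at least two members, of total quality at least $1$. Each such voter approves either a quality-$1$ member and another member, or at least three members. If seats are divided equally among supporters, the voter accounts for at least $3/(2s)$ seats. Hence
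$$k\ge(n-3s)\frac3{2s}=\frac{3k}{2\alpha}-\frac92,$$
which fails for large $k$. ∎

## 5 The Price of Combining Scales

### 5.1 Exact Values

Theorem 3.4 replaces a question about all elections by an optimization over one bundle. We solve it in Appendix B for the families of Table 1.

**Theorem 5.1.** *Let $0<\eta<1$, $Q=[\eta,1]$ and $g\equiv1$. The asymptotic stretch is*

1. *$2/(1+\sqrt\eta)$ for $\{\mathbf 1,\mathrm{id}\}$;*
2. *$1+\frac14\ln(1/\eta)$ for all concave scales;*
3. *between $\sqrt{\ln(1/\eta)/(2\pi)}$ and $1+\frac12\sqrt{\ln(1/\eta)}$ for $\{q\mapsto q^p:0\le p\le1\}$;*
4. *$\ln(1/\eta)/(1-\eta)$ for all scales with values in $[\eta,1]$. This value is the same under reciprocal entitlements.*

*For finite $Q$ and any entitlement function $g$, the asymptotic stretch of the threshold family is $\sum_{q\in Q}1/g(q)$.*

Thus the factor $4/3$ in Example 3.2 is the asymptotic stretch for $\eta=1/4$. Also, threshold-EJR admits no constant stretch on any interval $[\eta,1]$, even in its reciprocal form, because the interval has finite subsets of arbitrarily large sum.

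For items 1, 2 and 4 and for thresholds, the supremum defining $\sigma(q;y)$ is attained by one of at most two explicit scales. With rational data and standard or reciprocal entitlements, the sensitivity rule therefore runs in polynomial time in these cases.

### 5.2 A Characterization of Reciprocal Proportionality

Boehmer et al. introduce reciprocal entitlements to limit the loss of total quality. The same function arises from a different requirement: that counting candidates and summing their qualities be asymptotically compatible.

**Theorem 5.2.** *For every $Q$ and every entitlement function $g$, the following are equivalent.*

1. *$\alpha_\infty(\{\mathbf 1,\mathrm{id}\},g)=1$.*
2. *$g(q)\ge1/q$ for all $q\in Q$.*
3. *The family of all concave scales has asymptotic stretch $1$ under $g$.*

*Proof.* By Theorem 3.4 we may work with $\mathfrak S$, which is always at least $1$. Statement 3 implies statement 1 because $\mathbf 1$ and $\mathrm{id}$ are concave.

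Assume statement 1, and let $q\in Q$ with $q<1$. Take the bundle with $y_1=1$ and $y_q=\zeta$. Using the count scale at $q$ and the value scale at $1$ gives
$$\frac\zeta{g(q)(1+\zeta)}+\frac1{1+\zeta q}\le1,\qquad\text{that is,}\qquad\frac1{g(q)(1+\zeta)}\le\frac q{1+\zeta q}.$$
Letting $\zeta\to0$ proves statement 2.

Assume statement 2. A concave scale satisfies $q\phi(1)\le\phi(q)\le\phi(1)$. For $y\ne0$, this gives $\sigma(q;y)\le q/\sum_{q'}y_{q'}q'$. Hence $\sum_qy_q\sigma(q;y)\le1$, which proves statement 3. ∎

## 6 Conclusion

For nondecreasing scales, the total sensitivity gives the exact asymptotic cost of imposing several quality-aware EJR axioms together. It distinguishes conflicts that vanish for large groups, such as the one between reciprocal EJR and reciprocal value-EJR, from those that cost a constant or an unbounded factor.

We determine the strict stretch only up to a large constant, and its exact value is open even for EJR with value-EJR. We have not optimized the additive term $\varepsilon^{-5}$, which is too large for small elections. We also do not know whether the infimum defining $\alpha_\infty$ is always attained when it is finite.

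## Appendix A: Analysis of the Sensitivity Rule

We first analyze a single round $(U,\omega)$. Recall that $R=(1-\varepsilon)\omega|U|<m$.

### A.1 Prices and Filling

**Lemma A.1.** *Let $\mu\in\mathbb R^C_{\ge0}$ and $i\in V$.*

*(a) $\sum_{c\in A_i}\mu_c\,p_{ic}(\mu)\le(1+\varepsilon)\mathfrak S$.*

*(b) If $\phi\in\Phi$, $c\in C$, $\psi=\phi(c)/g(c)>0$ and $K>0$, then*
$$\sum_{d\in A_i}\mu_d\min\{\phi(d)/\psi,\,K\}\ge\min\{N_{ic}(\mu),\,KB\}.$$

*Proof.* (a) Since $p_{ic}\le1/b$, the removed mass contributes at most $B/b=\varepsilon\le\varepsilon\mathfrak S$. Since $p_{ic}\le\sigma(h_c;y^i)$, the remainder $y^i$ contributes at most $\mathfrak S$.

(b) If $\phi(d)/\psi\le K$ throughout the support of $y^i$, the sum is at least $\phi(y^i)/\psi\ge N_{ic}(\mu)$. Otherwise some $d$ in this support has $\phi(d)/\psi>K$. Then exactly $B$ units were removed, all from candidates of quality at least $h_d$. These units contribute $KB$. ∎

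**Lemma A.2.** *Put $\theta=(1+2\varepsilon)\mathfrak S|U|/R$. For every nonempty $D\subseteq C$, one can construct $J=O(m^3/\varepsilon^2)$ vectors $\mu^1,\dots,\mu^J$ of mass $R$, supported on $D$, such that*
$$\frac1J\sum_{j=1}^J\ \sum_{i\in U\cap V[c]}p_{ic}(\mu^j)\le\theta\qquad\text{for all }c\in D.$$

*Proof.* Let $\pi_c(\mu)=|U|^{-1}\sum_{i\in U\cap V[c]}p_{ic}(\mu)\in[0,1]$. By Lemma A.1(a), every probability vector $\nu$ on $D$ satisfies
$$\sum_c\nu_c\,\pi_c(R\nu)\le(1+\varepsilon)\mathfrak S/R=:\beta.$$

Set $\delta=\varepsilon/(3m)$ and $J=\lceil m/\delta^2\rceil$. Give each $c\in D$ weight $1$. In step $j$, let $\nu^j$ be proportional to the weights and put $\mu^j=R\nu^j$. Let $G_c^j$ be $\pi_c(\mu^j)$ rounded down to a multiple of $\delta$, and multiply the weight of $c$ by $1+\delta G^j_c$.

Each step multiplies the total weight by at most $1+\delta\beta$, so the final total is at most $me^{\delta\beta J}$. Since $\ln(1+z)\ge z-z^2$ for $z\ge0$, the final weight of $c$ is at least $\exp(\delta\sum_jG_c^j-\delta^2J)$. Therefore
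$$\frac1J\sum_jG_c^j\le\beta+\delta+\frac{\ln m}{\delta J}\le\beta+2\delta.$$
The average of $\pi_c(\mu^j)$ is thus at most $\beta+3\delta$. Finally, $3\delta=\varepsilon/m\le\varepsilon\mathfrak S/R$. ∎

During filling, $D$ is never empty because $R<m$, and there are at most $m$ phases. Divide each phase into $J$ equal intervals and set $\mu(t)=\mu^j$ on the $j$-th. Let $D(t)$ be the set $D$ of the phase containing $t$. The final vector is
$$x=\int_0^1\mu(t)\,dt\in[0,1]^C,$$
and it has mass $R$. Let $F=\{c:x_c=1\}$.

### A.2 Rounding

**Lemma A.3.** *One can construct $X\supseteq F$ and $U'\subseteq U$ with*
$$|X|+\frac\omega\varepsilon|U'|\le\omega|U|\tag{2}$$
*such that the following holds. For all $i\in U\setminus U'$, all $E\subseteq F$, and all $f:C\to[0,K]$ that are nonincreasing along the candidate order,*
$$\sum_{d\in(X\cap A_i)\setminus E}f(d)\ge(1-\varepsilon)\sum_{d\in A_i\setminus E}x_df(d)-K\varepsilon^{-2}.\tag{3}$$

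*Proof.* Start with $X=F$ and $Z_i=1$ for all $i\in U$. Process the candidates outside $F$ in order. For candidate $c$, choose $\xi\in\{0,1\}$ and add $c$ to $X$ if $\xi=1$. Then multiply $Z_i$ by $(1-\varepsilon\xi)/(1-\varepsilon x_c)$ for every $i\in U\cap V[c]$ that still has $Z_i<\varepsilon^{-2}$.

Consider the potential
$$|X|+\sum_{c\notin F\text{ unprocessed}}x_c+\varepsilon\omega\sum_{i\in U}Z_i.$$
It starts at $\omega|U|$. Choosing $\xi=1$ with probability $x_c$ would preserve its expectation, so we can choose $\xi$ so that it does not increase. Let $U'$ be the set of voters who end with $Z_i\ge\varepsilon^{-2}$. This gives (2).

A voter $i\in U\setminus U'$ had $Z_i<\varepsilon^{-2}$ throughout. For a prefix $P$, let $a$ be the $x$-mass of $(P\cap A_i)\setminus F$, and let $a'$ be the number of members of $X$ in this set. After $P$ has been processed,
$$\varepsilon a-\frac\varepsilon{1-\varepsilon}a'\le\ln Z_i\le2\ln\frac1\varepsilon\le\frac1\varepsilon.$$
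Hence $a'\ge(1-\varepsilon)a-\varepsilon^{-2}$.

The function $f$ is a nonnegative combination of prefix indicators whose coefficients sum to at most $K$. This proves (3) for $E=F$. For smaller $E$, each $d\in(F\cap A_i)\setminus E$ adds $f(d)$ to the left side and $(1-\varepsilon)f(d)$ to the right. ∎

### A.3 Representation

**Lemma A.4.** *Let $S\subseteq U\setminus U'$ and $T\subseteq C_{\cap S}$ satisfy $(1-6\varepsilon)\omega|S|\ge\mathfrak S\,(g(T)+b)$. Then some $i\in S$ has $\phi(A_i\cap X)\ge\phi(T)$ for all $\phi\in\Phi$.*

*Proof.* If $T\subseteq F$, any voter of $S$ will do. Otherwise, let $c^*$ be the first candidate of $T\setminus F$, and let $c(t)$ be the first candidate of $T\cap D(t)$. Since $c^*\in D(t)$, the candidate $c(t)$ exists and comes no later than $c^*$. It is constant on each phase.

Put $s=|S|/\theta$. Since $(1-\varepsilon)/(1+2\varepsilon)\ge1-3\varepsilon$, we have $s\ge(1-3\varepsilon)\omega|S|/\mathfrak S$. Hence
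$$(1-3\varepsilon)s\ge g(T)+b.\tag{4}$$

**Choosing the voter.** Applying Lemma A.2 to $c(t)$ in each phase gives
$$\sum_{i\in S}\int_0^1p_{i,c(t)}(\mu(t))\,dt\le\theta.$$
Fix $i\in S$ whose integral is at most $1/s$. This choice does not depend on a scale. Let $\tilde N(t)=\min\{N_{i,c(t)}(\mu(t)),\,s/\varepsilon\}$. Then
$$\frac1{b+\tilde N(t)}\le p_{i,c(t)}(\mu(t))+\frac\varepsilon s.$$
By Jensen's inequality,
$$\int_0^1\tilde N(t)\,dt\ge\frac s{1+\varepsilon}-b\ge(1-\varepsilon)s-b.\tag{5}$$

**Fractional utility.** Fix $\phi\in\Phi$ and put $E=T\cap F\subseteq X\cap A_i$. If $\phi(c^*)=0$, then $\phi(T)=\phi(E)$ and we are done. Otherwise, define
$$\psi(d)=\frac{\phi(d)}{g(d)},\qquad K=\varepsilon^3s,\qquad f(d)=\min\Big\{\frac{\phi(d)}{\psi(c^*)},\,K\Big\}.$$
Both $\psi$ and $f$ are nonincreasing along the order, and $KB=s/\varepsilon$. Lemma A.1(b) gives
$$\tilde N(t)\le\sum_{d\in A_i}\mu_d(t)\min\Big\{\frac{\phi(d)}{\psi(c(t))},\,K\Big\}.$$

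We bound the minimum in two ways.

- If $d\in E$ and $\mu_d(t)>0$, then $d\in T\cap D(t)$. So $\psi(d)\le\psi(c(t))$, and the minimum is at most $g(d)$.
- If $d\notin E$, the minimum is at most $f(d)$, because $\psi(c(t))\ge\psi(c^*)$.

Integrating, and using (5) and $x_d=1$ on $E$, we get
$$\sum_{d\in A_i\setminus E}x_df(d)\ge(1-\varepsilon)s-b-g(E).$$

**Utility after rounding.** By (3), the identity $K\varepsilon^{-2}=\varepsilon s$, and (4),
$$\sum_{d\in(X\cap A_i)\setminus E}f(d)\ge(1-3\varepsilon)s-b-g(E)\ge g(T\setminus F).$$
Consequently,
$$\phi\big((X\cap A_i)\setminus E\big)\ge\psi(c^*)\,g(T\setminus F)\ge\phi(T\setminus F),$$
where the last step uses that $c^*$ is first in $T\setminus F$. Adding $\phi(E)$ completes the proof. ∎

*Proof of Theorem 4.3.* Number the rounds from $0$, so that $\omega_j=\varepsilon^{-j}k/n$. Inequality (2) reads
$$|X_j|+\omega_{j+1}|U_{j+1}|\le\omega_j|U_j|.$$
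Thus $\omega_j|U_j|\le k$, as each round requires. It also follows that $\sum_j|X_j|\le k$ and $|U_j|\le\varepsilon^jn$. So the rule returns a committee after $O(1+\log n)$ rounds.

Suppose that $T\subseteq C_{\cap S}$ and that no voter of $S$ reaches $\phi(T)$ under all scales. The sets $S_j=S\cap(U_j\setminus U_{j+1})$ partition $S$. By Lemma A.4,
$$|S_j|<\varepsilon^j\,\frac{\mathfrak S\,(g(T)+b)}{1-6\varepsilon}\cdot\frac nk.$$
Summing over $j$ and using $(1-\varepsilon)(1-6\varepsilon)\ge1-7\varepsilon$ shows that $S$ is smaller than the theorem requires.

It remains to bound the running time. The rule accesses $\Phi$ and $g$ only through $\sigma$, and it does not need to know $\mathfrak S$. Each round has at most $m$ phases of $J$ steps. The vectors $\mu^j$ have polynomial bit length because the updates use multiples of $\delta$.

The phase lengths solve a nonsingular triangular linear system with one equation per phase, stating that a particular coordinate, or the time, reaches $1$. Its coefficients have polynomial bit length, so the phase lengths and $x$ do too. Finally, each $Z_i$ is a product of at most $m$ rationals of polynomial bit length. ∎

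## Appendix B: Computing Total Sensitivities

We use a known inequality between total variation and Hilbert's projective metric (see Cohen and Fausti, 2023), and include its short proof.

**Lemma B.1.** *Let $P,P'$ be positive probability vectors with $P'(q)/P(q)\in[a,a\rho]$ for all $q$, where $a>0$ and $\rho>1$. Then*
$$\sum_q\big(P'(q)-P(q)\big)_+\le\frac{\sqrt\rho-1}{\sqrt\rho+1}\le\frac14\ln\rho.$$

*Proof.* The ratio $Y=P'/P$ has mean $1$ under $P$, so $a\le1\le a\rho$. By convexity, $(Y-1)_+\le(Y-a)(a\rho-1)/(a\rho-a)$. Taking means bounds the sum by
$$\frac{\rho+1-a\rho-1/a}{\rho-1}\le\frac{\rho+1-2\sqrt\rho}{\rho-1}=\frac{\sqrt\rho-1}{\sqrt\rho+1}=\tanh\Big(\frac{\ln\rho}4\Big)\le\frac{\ln\rho}4.\qquad∎$$

*Proof of Theorem 5.1.* By Theorem 3.4, it suffices to compute $\mathfrak S$. For a nonzero bundle $y$ and a positive scale $\phi$, let $P_\phi(q)=y_q\phi(q)/\phi(y)$ on the support of $y$. For $g\equiv1$ we must maximize $\sum_q\sup_\phi P_\phi(q)$.

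**Count and value.** The sum equals $1+\sum_q(P_{\mathrm{id}}(q)-P_{\mathbf 1}(q))_+$. By Lemma B.1 with $\rho=1/\eta$, it is at most $2/(1+\sqrt\eta)$. The bundle with $y_\eta=1$ and $y_1=\sqrt\eta$ attains this, since $P_{\mathbf 1}(\eta)=P_{\mathrm{id}}(1)=1/(1+\sqrt\eta)$.

**Concave scales.** A concave scale satisfies $\phi(h)/\phi(q)\ge\min\{h/q,1\}$. So the supremum at $q$ is attained by $\phi_q(h)=\min\{h,q\}$.

Let $q_1<\dots<q_r$ be the support of $y$, and write $P_j=P_{\phi_{q_j}}$. The ratio $\phi_{q_{j+1}}/\phi_{q_j}$ lies in $[1,q_{j+1}/q_j]$. By Lemma B.1,
$$\sum_q\max_jP_j(q)\le1+\sum_{j<r}\sum_q\big(P_{j+1}(q)-P_j(q)\big)_+\le1+\frac14\ln\frac1\eta.$$

For the lower bound, put $\kappa=\eta^{1/(2r)}$ and use the qualities $q_j=\kappa^{2j}$ for $0\le j\le r$. Set $y_j=\kappa^{-j}$ for $0<j<r$, and $y_j=\kappa^{-j}/(1-\kappa)$ for $j\in\{0,r\}$. Summing geometric series gives
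$$\phi_{q_j}(y)=\kappa^j\,\frac{1+\kappa}{1-\kappa}\qquad(0\le j\le r).$$
Each endpoint contributes $1/(1+\kappa)$, and each other quality contributes $(1-\kappa)/(1+\kappa)$. The total is $1+r(1-\kappa)/(1+\kappa)$, which tends to $1+\frac14\ln(1/\eta)$ as $r\to\infty$.

**Powers.** Put $L=\ln(1/\eta)$, and write $P_p$ for the distribution belonging to the scale $q^p$. Let $e(p)=\sum_qP_p(q)\ln q\in[-L,0]$. Then $\partial_pP_p(q)=P_p(q)(\ln q-e(p))$, and $e'(p)$ is the variance of $\ln q$ under $P_p$. The positive part of a centered variable has mean at most half its standard deviation. With the Cauchy–Schwarz inequality, this gives
$$\sum_q\sup_pP_p(q)\le1+\int_0^1\sum_q\big(\partial_pP_p(q)\big)_+\,dp\le1+\frac12\int_0^1\sqrt{e'(p)}\,dp\le1+\frac{\sqrt L}2.$$

For the lower bound, take $q_j=\eta^{1-j/r}$ and $y_j=\exp(-Lj^2/(2r^2))$ for $0\le j\le r$. For $t\in\{0,\dots,r\}$, the probabilities $P_{t/r}(q_j)$ are proportional to $\exp(-L(j-t)^2/(2r^2))$. Comparison with a Gaussian integral gives
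$$P_{t/r}(q_t)\ge\frac1{1+r\sqrt{2\pi/L}}.$$
Summing over $t$ and letting $r\to\infty$ gives $\sqrt{L/(2\pi)}$.

**Scales with values in $[\eta,1]$.** Here $\phi(h)/\phi(q)$ is at least $1$ for $h\ge q$, and at least $\eta$ otherwise. The step from $\eta$ to $1$ at $q$ attains both bounds.

Normalize $y$ to mass $1$, with support $q_1>\dots>q_r$, and put $v_j=\eta+(1-\eta)\sum_{t\le j}y_{q_t}$. The sum to be maximized is
$$\frac1{1-\eta}\sum_{j=1}^r\frac{v_j-v_{j-1}}{v_j}.$$
This is a lower Riemann sum for $\frac1{1-\eta}\int_\eta^1dv/v$, and every partition of $[\eta,1]$ can occur. The supremum is therefore $\ln(1/\eta)/(1-\eta)$. Under reciprocal entitlements, term $j$ is multiplied by $q_j\le1$. The support can be chosen arbitrarily close to $1$, so the supremum is unchanged.

**Thresholds.** The supremum at $q$ is attained by the cutoff $q$, so for $y_q>0$,
$$y_q\,\sigma(q;y)=\frac{y_q}{g(q)\sum_{q'\ge q}y_{q'}}\le\frac1{g(q)}.$$
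Give the $j$-th smallest quality of $Q$ weight $\zeta^j$. As $\zeta\to0$, all these bounds are approached simultaneously. ∎
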